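\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\ov}{\overline{v}}
\newcommand{\uv}{\underline{v}}
\newcommand{\oc}{\overline{c}}
\newcommand{\os}{\overline{\sigma}}
\newcommand{\oa}{\overline{\alpha}}
\newcommand{\dx}{\delta\xi}
\newcommand{\dxt}{\delta\xi_\tau}
\newcommand{\dw}{\delta w}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{A Short Proof of the Error Bounds for\\ Discrete-Continuous Shortest Paths in Free Flight Planning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bornd\"orfer, Danecker, and Weiser proved that a shortest path in a graph with connectivity length $l$ and vertex spacing $h=\bigO(l^2)$ exceeds the optimal flight time through a wind field by $\bigO(l^2)$. Their proof rests on a long computation of the Hessian of the flight time and on a separate curvature estimate.

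We give a short, self-contained proof that never forms the Hessian. The inequality $2fg\le f^2+g^2$, applied to the motion relative to the air, compares an arbitrary path with the optimal one. The Euler--Lagrange equation removes the linear term in this comparison and also bounds the curvature.

The a posteriori, local, and a priori bounds follow with the same or smaller constants. The a priori bound turns out to need neither a smallness condition on $l$ nor second derivatives of the wind.
\end{abstract}

\section{Introduction}

An aircraft that is free to choose its route can save time and fuel by exploiting the wind. Finding the fastest route is Zermelo's navigation problem~\cite{Zermelo}, which may have several local minimizers. Hybrid methods such as DisCOptER~\cite{BDW21} therefore search a graph for a shortest path and then refine it by continuous optimization. To choose the graph, one has to know how much time is lost by flying along its edges.

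Bornd\"orfer, Danecker, and Weiser~\cite{BDW} answered this question for $(h,l)$-dense digraphs. Their main result says that, for $h=\bigO(l^2)$, the flight times of the discrete optimum $\xi_G$ and the continuous optimum $\xi_C$ satisfy $T(\xi_G)-T(\xi_C)=\bigO(l^2)$. It comes with explicit constants in a local and an a priori version~\cite[Thms.~5 and~8]{BDW}, both derived from an a posteriori bound~\cite[Thm.~2]{BDW}. Most of the work lies in their appendix. There the integrand of $T$, a quotient containing a square root, is differentiated twice, and the eleven resulting terms are estimated. A second calculation bounds the curvature of $\xi_C$ by means of Zermelo's formula for the heading angle and the second derivative of a reparametrization.

We are not aware of another proof of these bounds. The later analysis of Newton's method in~\cite{BDWNewton} again estimates higher derivatives of the integrand, and the error bound in~\cite{BJW} concerns a finite element discretization. For Euclidean edge lengths, rounding a geodesic to nearby vertices gives a relative excess of $\bigO(h/l)$~\cite{BSLT,ACLG}, and a refinement to $\bigO(h^2/l^2)$ on convex sets is noted in~\cite[Rem.~2]{ACLG}.

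The present proof replaces the formula for the integrand by the equation that defines it: the time spent is the distance flown \emph{through the air}, divided by the airspeed (Section~\ref{sec:setting}). That distance is a Euclidean norm, and a Euclidean norm has a quadratic majorant that is valid everywhere. This gives an inequality between the flight times of $\xi_C$ and any other path, from which all three bounds follow (Section~\ref{sec:bounds}). Only one derivative of the integrand is ever taken, and the same derivative yields the curvature bound. Section~\ref{sec:comparison} compares the results with~\cite{BDW} and corrects the physical units of two constants printed there.

The setting, the form of the bounds, the rounding procedure, and the estimate of the path length are taken from~\cite{BDW}. The implicit description of the flight time is standard in the geometry of Zermelo navigation~\cite{BRS}. Expressing a cost increment through the adjoint is also classical, as in Weierstrass's excess function and Rozonoer's increment formula~\cite{Rozonoer}. Our contribution is the elementary inequality of Lemma~\ref{lem:compare} and its use in place of the second order Taylor expansion of $T$.

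\section{Flight planning: continuous \& discrete}\label{sec:setting}

We are given points $x_O\ne x_D$ in the plane, an airspeed $\ov>0$, and a stationary wind field $w\in C^2(\R^2,\R^2)$ with $\sup\|w\|<\ov$. Vectors carry the Euclidean norm, and derivatives of $w$ the induced norms.

\subsection{Continuous: motion relative to the air}

If a displacement $u$ over ground takes time $f$ in the wind $w(x)$, the displacement relative to the air is $u-fw(x)$. Hence $f=f(x,u)$ is defined as the nonnegative solution of
\begin{equation}\label{eq:implicit}
 \ov f=\|u-fw(x)\|.
\end{equation}
Squaring gives $(\ov^2-\|w\|^2)f^2+2u^Tw\,f-\|u\|^2=0$. For $u=0$ we get $f=0$. For $u\neq0$ there are two simple roots of opposite signs, so $f$ is unique, positive, and continuously differentiable there. It is the integrand of~\cite[Eq.~(2)]{BDW}. The flight time of a Lipschitz path $\xi:[0,1]\to\R^2$ is
\[
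 T(\xi)=\int_0^1 f(\xi,\xi_\tau)\,d\tau ,
\]
independently of its parametrization.

Let $\xi_C$ minimize $T$ among the paths from $x_O$ to $x_D$, parametrized such that $\|(\xi_C)_\tau\|=L$ almost everywhere, where $L$ is its length. Let $\Omega$ be a compact convex set containing $\xi_C$, for instance the ellipse used in~\cite{BDW}, and let $X$ be the set of Lipschitz paths from $x_O$ to $x_D$ in $\Omega$. On $\Omega$ we consider the functions
\[
 c_0=\|w\|,\qquad c_1=\|w_x\|,\qquad c_2=\|w_{xx}\|,\qquad \uv=\sqrt{\ov^2-c_0^2},
\]
and write $\oc_i=\max_\Omega c_i$ and $\tilde L=\|x_D-x_O\|$. As in~\cite{BDW}, we assume $\oc_0\le\ov/\sqrt5$ throughout. Then
\[
 1\le\mu:=\frac{\ov}{\ov-\oc_0}<1.81 .
\]

\subsection{Discrete: locally dense digraphs}

Let $G=(V,E)$ be a finite digraph with $x_O,x_D\in V\subset\Omega$. A \emph{discrete path} is a polygonal path in $X$ whose segments are edges of $G$, and $\xi_G$ denotes a discrete path of least flight time.

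\begin{definition}[\cite{BDW21,BDW}]
For $h,l>0$, the digraph $G$ is \emph{$(h,l)$-dense} if every point of $\Omega$ is within distance $h$ of a vertex, and $(x,y)\in E$ for all vertices $x,y$ with $\|x-y\|\le l+2h$.
\end{definition}

An $(h,l)$-dense digraph is also $(h,l')$-dense for $0<l'\le l$.

\section{Error bounds}\label{sec:bounds}

Replacing $(\ov,w)$ by $(\lambda\ov,\lambda w)$ only changes the unit of time: it divides $T$ by $\lambda$ and preserves the minimizers. All statements from Lemma~\ref{lem:adjoint} to Theorem~\ref{th:apriori} are invariant under this change, so \emph{we take $\ov=1$ in their proofs}. Pointwise relations are meant for almost all $\tau$.

\subsection{A posteriori bound}

Unless an argument is shown, $f$ now stands for $f(\xi_C,(\xi_C)_\tau)$, and functions on $\Omega$ are evaluated at $\xi_C(\tau)$. The ground velocity, the heading, and the adjoint along $\xi_C$ are
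\[
 q=\frac{(\xi_C)_\tau}{f},\qquad e=\frac{q-w}{\ov},\qquad p=\frac{e}{\ov+e^Tw}.
\]
By~\eqref{eq:implicit}, $e$ is a unit vector. For $\ov=1$ we thus have
\begin{equation}\label{eq:basic}
 \|q\|\ge\frac1\mu,\qquad f=\frac{L}{\|q\|}\le\mu L,\qquad
 \frac12\le\|p\|=\frac1{1+e^Tw}=\frac1{e^Tq}\le\mu .
\end{equation}

\begin{lemma}\label{lem:adjoint}
Every Lipschitz function $\phi:[0,1]\to\R^2$ with $\phi(0)=\phi(1)=0$ satisfies
\begin{equation}\label{eq:EL}
 \int_0^1p^T(\phi_\tau-fw_x\phi)\,d\tau=0 .
\end{equation}
Moreover, $(\xi_C)_\tau$ is Lipschitz with constant $\kappa_0L^2$, where $\kappa_0:=\mu(1+\mu)\,\oc_1/\ov$.
\end{lemma}

\begin{proof}
Differentiating~\eqref{eq:implicit} gives $df=e^T(du-w\,df-fw_x\,dx)$, that is, $df=p^T(du-fw_x\,dx)$. For small $|s|$ the derivative of $\xi_C+s\phi$ is bounded and stays away from zero, so $T(\xi_C+s\phi)$ may be differentiated under the integral. Its derivative at $s=0$ vanishes, which is~\eqref{eq:EL}.

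Equation~\eqref{eq:EL} says that $p$ has the bounded weak derivative $p_\tau=-fw_x^Tp$. Hence $p$ is Lipschitz, after a change on a null set. By~\eqref{eq:basic}, so are $e=p/\|p\|$, $q=e+w$, and $(\xi_C)_\tau=Lq/\|q\|$. Using $\|(y/\|y\|)_\tau\|\le\|y_\tau\|/\|y\|$ for $y=p$ and $y=q$, we obtain in turn
\[
 \|e_\tau\|\le \mu\oc_1L,\qquad
 \|q_\tau\|\le(1+\mu)\oc_1L,\qquad
 \|(\xi_C)_{\tau\tau}\|\le\mu(1+\mu)\oc_1L^2 . \qedhere
\]
\end{proof}

The next lemma is the main step. The path $\xi$ need not be close to $\xi_C$.

\begin{lemma}\label{lem:compare}
For any $\xi\in X$ let $\dx=\xi-\xi_C$, $\dw=w(\xi)-w(\xi_C)$, and $\rho=\dw-w_x\dx$. Then
\begin{equation}\label{eq:compare}
 T(\xi)-T(\xi_C)\le\int_0^1\Big(
 \frac{L}{\ov^3}\big(12\|\dw\|^2+4\ov\|\rho\|\big)
 +\frac{8}{\uv^2}\|\dw\|\|\dxt\|
 +\frac{5}{3L\uv}\|\dxt\|^2\Big)\,d\tau .
\end{equation}
\end{lemma}

\begin{proof}
Let $g=f(\xi,\xi_\tau)$. The displacements of the two paths relative to the air are $\xi_\tau-gw(\xi)$ and $(\xi_C)_\tau-fw=fe$. Their difference can be written in two ways,
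\begin{equation}\label{eq:a}
 a=\dxt-(g-f)\,w(\xi)-f\,\dw=\dxt-(g-f)\,w-g\,\dw .
\end{equation}
By~\eqref{eq:implicit} we have $g=\|fe+a\|$, and therefore $|g-f|\le\|a\|$. The first form of $a$ now gives $\|a\|\le\|\dxt\|+\oc_0\|a\|+f\|\dw\|$, so that
\begin{equation}\label{eq:abound}
 |g-f|\le\|a\|\le\mu\big(\|\dxt\|+f\|\dw\|\big).
\end{equation}

From $2fg\le f^2+g^2=2f^2+2f\,e^Ta+\|a\|^2$ we get
\[
 g-f\le e^Ta+\frac{\|a\|^2}{2f}.
\]
Insert the second form of $a$ into $e^Ta$ and solve for $g-f$. This gives
\begin{align*}
 g-f&\le p^T(\dxt-g\,\dw)+\frac{\|p\|\|a\|^2}{2f}\\
 &=p^T(\dxt-fw_x\dx)-f\,p^T\rho-(g-f)\,p^T\dw+\frac{\|p\|\|a\|^2}{2f}.
\end{align*}
The first term of the last line integrates to zero by~\eqref{eq:EL}. By~\eqref{eq:abound}, the sum of the other three is at most
\begin{equation}\label{eq:rest}
 \|p\|f\Big(\big(\tfrac{\mu^2}{2}+\mu\big)\|\dw\|^2+\|\rho\|\Big)
 +(\mu^2+\mu)\|p\|\,\|\dw\|\|\dxt\|
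 +\frac{\mu^2}{2}\,\frac{\|p\|}{f}\,\|\dxt\|^2 .
\end{equation}

It remains to bound the weights. Expanding $c_0^2=\|q-e\|^2$ gives $2e^Tq=\|q\|^2+\uv^2\ge2\uv\|q\|$. Together with~\eqref{eq:basic}, this shows
\[
 \|p\|f\le\mu^2L,\qquad
 \|p\|\le\frac1{1-c_0}=\frac{1+c_0}{\uv^2}\le\frac{3}{2\uv^2},\qquad
 \frac{\|p\|}{f}=\frac{\|q\|}{L\,e^Tq}\le\frac1{L\uv}.
\]
Since $\mu<1.81$, we have $\mu^2(\frac{\mu^2}2+\mu)<12$, $\mu^2<4$, $\frac32(\mu^2+\mu)<8$, and $\frac{\mu^2}2<\frac53$. Hence~\eqref{eq:rest} is at most the integrand of~\eqref{eq:compare}.
\end{proof}

Expanding the wind in~\eqref{eq:compare} produces the coefficients of~\cite{BDW},
\[
 \alpha_0=\frac{L}{\uv^3}\big(12c_1^2+4\uv c_2\big),\qquad
 \alpha_1=\frac{8c_1}{\uv^2},\qquad
 \alpha_2=\frac{2}{L\uv}.
\]

\begin{theorem}\label{th:apost}
There is an $r>0$ such that every $\xi\in X$ with $\|\xi-\xi_C\|_{L^\infty}\le r$ satisfies the \emph{a posteriori} bound
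\begin{equation}\label{eq:apost}
 T(\xi)-T(\xi_C)\le\int_0^1\big(\alpha_0\|\dx\|^2+\alpha_1\|\dx\|\|\dxt\|+\alpha_2\|\dxt\|^2\big)\,d\tau .
\end{equation}
\end{theorem}

\begin{proof}
Given $0<\varepsilon\le1$, choose $r$ such that $c_1$ and $c_2$ vary by at most $\varepsilon$ over distances up to $r$ in $\Omega$. Then $\|\dw\|\le(c_1+\varepsilon)\|\dx\|$ and $\|\rho\|\le(c_2+\varepsilon)\|\dx\|^2$. As $\frac45\le\uv^2\le1$, the integrand of~\eqref{eq:compare} minus that of~\eqref{eq:apost} is at most
\[
 C\varepsilon\big(\|\dx\|^2+\|\dxt\|^2\big)-\frac1{3L}\|\dxt\|^2,
\]
where $C>0$ depends only on $L$ and $\oc_1$. Since $\dx(0)=0$, we have $\int_0^1\|\dx\|^2\,d\tau\le\int_0^1\|\dxt\|^2\,d\tau$. The difference therefore has a nonpositive integral if $\varepsilon\le1/(6CL)$.
\end{proof}

\subsection{Rounding to a locally dense graph}

We use the rounding procedure of~\cite[Sec.~3.2]{BDW} and include its short analysis.

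\begin{lemma}\label{lem:round}
Let $(\xi_C)_\tau$ be Lipschitz with constant $\os$, and let $G$ be $(h,l)$-dense with $h\le\os l^2/L^2$. Then there is a discrete path $\xi_R$ such that $\dx=\xi_R-\xi_C$ satisfies
\begin{equation}\label{eq:round}
 \|\dx\|\le\frac{9\os l^2}{8L^2},\qquad \|\dxt\|\le\frac{7\os l}{2L}.
\end{equation}
\end{lemma}

\begin{proof}
Let $n=\lceil L/l\rceil$. For $i=0,\dots,n$ choose a vertex $x_i$ within distance $h$ of $\xi_C(i/n)$, with $x_0=x_O$ and $x_n=x_D$. Consecutive vertices are at most $l+2h$ apart, so their linear interpolant $\xi_R$ on the grid $i/n$ is a discrete path.

Let $\hat\xi$ be the linear interpolant of $\xi_C$ on the same grid. The usual interpolation estimate gives $\|\hat\xi-\xi_C\|\le\os/(8n^2)$. On each grid interval $\hat\xi_\tau$ is the mean of $(\xi_C)_\tau$, whence $\|(\hat\xi-\xi_C)_\tau\|\le\os/(2n)$. Furthermore, $\|\xi_R-\hat\xi\|\le h$. As the end points are not moved, $\|(\xi_R-\hat\xi)_\tau\|$ is zero for $n=1$, at most $2h$ for $n=2$, and at most $2nh$ for $n\ge3$. In all cases it is at most $3(n-1)h$. Adding these bounds and using $n-1\le L/l\le n$ proves~\eqref{eq:round}.
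\end{proof}

\subsection{Local and a priori bounds}

Since $T(\xi_G)\le T(\xi_R)$, it remains to insert~\eqref{eq:round} into~\eqref{eq:apost} or~\eqref{eq:compare}.

\begin{theorem}\label{th:local}
Let $(\xi_C)_\tau$ be Lipschitz with constant $\os>0$, let $\oa_i$ be the maximum of $\alpha_i$ along $\xi_C$, and let $r$ be as in Theorem~\ref{th:apost}. If $G$ is $(h,l)$-dense with $h\le\os l^2/L^2$ and $l\le\min\{r/(7\os),1\}L$, then the \emph{local} bound
\begin{equation}\label{eq:local}
 T(\xi_G)-T(\xi_C)\le\frac{4\os^2l^2}{3L^2}\Big(\frac{l^2}{L^2}\oa_0+3\frac lL\oa_1+10\,\oa_2\Big)
\end{equation}
holds.
\end{theorem}

\begin{proof}
The path $\xi_R$ satisfies $\|\dx\|\le\frac98\cdot\frac r7\le r$. Hence~\eqref{eq:apost} and~\eqref{eq:round} give
\[
 T(\xi_R)-T(\xi_C)\le\frac{\os^2l^2}{L^2}\Big(\frac{81}{64}\frac{l^2}{L^2}\oa_0+\frac{63}{16}\frac lL\oa_1+\frac{49}{4}\oa_2\Big),
\]
which is at most the right hand side of~\eqref{eq:local}.
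\end{proof}

For the a priori bound we bypass Theorem~\ref{th:apost}, and with it the radius $r$.

\begin{theorem}\label{th:apriori}
Let $\kappa\ge\kappa_0$. For every $(h,l)$-dense digraph with $h\le\kappa l^2$, the \emph{a priori} bound
\begin{equation}\label{eq:apriori}
 T(\xi_G)-T(\xi_C)\le\frac{61L}{\ov}\,\kappa h\le\frac{61L}{\ov}\,\kappa^2l^2
\end{equation}
holds, and $\tilde L\le L\le\frac83\tilde L$.
\end{theorem}

\begin{proof}
Comparison with the straight connection gives $L/(1+\oc_0)\le T(\xi_C)\le\tilde L/(1-\oc_0)$, and thus $L\le\frac83\tilde L$. Clearly $L\ge\tilde L$.

For the first inequality in~\eqref{eq:apriori} we may decrease $l$ until $h=\kappa l^2$. By Lemma~\ref{lem:adjoint}, we can apply Lemma~\ref{lem:round} with $\os=\kappa L^2$. Writing $\theta=\kappa l$ and using $\oc_1\le\kappa/2$, we obtain
\[
 \|\dxt\|\le\tfrac72L\theta,\qquad
 \|\dw\|\le\oc_1\|\dx\|\le\tfrac9{16}\theta^2,\qquad
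 \|\rho\|\le2\oc_1\|\dx\|\le\tfrac98\theta^2 .
\]
Since $\|\dw\|\le2\oc_0<1$, also $\|\dw\|\le\|\dw\|^{1/2}\le\frac34\theta$. Finally, $\uv^2\ge\frac45$ implies $8/\uv^2\le10$ and $5/(3\uv)\le\frac{15}8$. Now~\eqref{eq:compare} yields
\[
 T(\xi_R)-T(\xi_C)\le
 \Big(12\cdot\tfrac9{16}+4\cdot\tfrac98+10\cdot\tfrac34\cdot\tfrac72+\tfrac{15}8\cdot\tfrac{49}4\Big)L\theta^2
 \le61L\theta^2=61L\kappa h . \qedhere
\]
\end{proof}

The a priori bound of~\cite{BDW} is expressed through the constant of their Lemma~6,
\[
 \sigma_*:=\frac{\oc_1L^2}{\ov-\oc_0}\Big(\sqrt2\,\ov+\frac{\ov+\oc_0}{\ov-\oc_0}\big((1+\sqrt2)\ov+\oc_0\big)\Big)=K\oc_1L^2,
\]
where $K=\mu^2\big(2\sqrt2+(1+\oc_0/\ov)^2\big)$ satisfies $\mu(1+\mu)\le K\le17$. We recover their inequality as follows.

\begin{corollary}\label{cor:original}
Every $(h,l)$-dense digraph with $h\le\min\{1,\ov\}\,\sigma_*l^2/L^2$ satisfies
\begin{equation}\label{eq:original}
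 T(\xi_G)-T(\xi_C)\le\frac{4\sigma_*^2}{3\tilde L^3\ov}
 \Big(14l^2\big(\tfrac72\oc_1^2+\ov\,\oc_2\big)+\frac{51\oc_1l}{\ov}+52\Big)\,l^2 .
\end{equation}
\end{corollary}

\begin{proof}
Take $\kappa=K\oc_1/\min\{1,\ov\}\ge\kappa_0$. Then $h\le\kappa l^2$ and $\kappa h\le\sigma_*^2l^2/L^4$. By Theorem~\ref{th:apriori}, the error is at most $61\sigma_*^2l^2/(\tilde L^3\ov)$, and $61<\frac43\cdot52$.
\end{proof}

\section{Comparison of the bounds}\label{sec:comparison}

\subsection{Hypotheses and constants}

Theorem~\ref{th:apost} contains~\cite[Thm.~2]{BDW}. The coefficients are the same, but $\xi$ need only be uniformly close to $\xi_C$ and need not have constant speed. Theorem~\ref{th:local} contains~\cite[Thm.~5]{BDW}, which has the same hypotheses and the constants $5$ and $23$ in place of $3$ and $10$. Our proofs of these two theorems use minimality only through~\eqref{eq:EL}, so they also apply to local minimizers.

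Inequality~\eqref{eq:original} is stated in~\cite[Thm.~8]{BDW} for ``sufficiently dense graphs''. The proof there requires $h\le\sigma_*l^2/L^2$ and that $l$ be below an unquantified threshold. For $\ov\ge1$, which includes the normalization $\ov=1$ of their experiments, Corollary~\ref{cor:original} keeps the first condition and drops the second. Theorem~\ref{th:apriori} shows in addition that the terms of order $l^3$ and $l^4$ can be omitted. Its proof uses only $w\in C^1$.

\subsection{Physical units}

The factor $\min\{1,\ov\}$ in Corollary~\ref{cor:original} compensates for a factor $1/\ov$ that is missing in $\sigma_*$. Indeed, passing to $(\lambda\ov,\lambda w)$ multiplies $\sigma_*$ by $\lambda$ and leaves $\xi_C$ unchanged, so $\sigma_*$ cannot bound $\|(\xi_C)_{\tau\tau}\|$ in all units of time. If $\sigma_*$ is replaced by $\sigma_*/\ov$, both in~\eqref{eq:original} and in the condition $h\le\sigma_*l^2/L^2$, the statement holds for every $\ov$ without the extra factor. This follows from Theorem~\ref{th:apriori} with $\kappa=K\oc_1/\ov$.

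The second line of~\cite[Thm.~8]{BDW} abbreviates the right hand side of~\eqref{eq:original} to $1.5\cdot10^5\,\oc_1l^2/(\tilde L\ov)+\bigO(l^3)$. This leading term does not have the dimension of a time. Theorem~\ref{th:apriori} with $\kappa=17\oc_1/\ov$ gives the consistent version
\[
 T(\xi_G)-T(\xi_C)\le2800\,\frac{\oc_1\tilde L}{\ov^2}\,h\le5\cdot10^4\,\frac{\oc_1^2\tilde L}{\ov^3}\,l^2
 \qquad\text{for } h\le\frac{17\oc_1}{\ov}\,l^2 .
\]
By the first of these inequalities, the printed expression is also an upper bound for sufficiently dense graphs, namely as soon as additionally $h\le50\,\ov l^2/\tilde L^2$.

\section{Conclusion}

The error bounds of~\cite{BDW} follow from the first variation of the flight time, a quadratic majorant of the Euclidean norm, and linear interpolation. Because the majorant holds globally, the a priori bound is valid on coarse graphs as well as fine ones, and its hypotheses can be checked from $h$, $l$, $\ov$, $\oc_0$, and $\oc_1$ before any trajectory is computed. No step uses that the dimension is two, so the same proofs and constants apply in $\R^d$.

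\end{document}
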